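\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand\Pr{\mathop{\mathbf{Pr}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Tbal}{T_{\mathrm{bal}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bW}{\overline{W}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Load Balancing on Edge-Markovian Graphs over Arbitrary Networks:\\
Upper and Lower Bounds from One Static Snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
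On a static network, the speed of load balancing is governed by a spectral gap.
We identify the corresponding quantity for \emph{edge-Markovian} evolving graphs over an arbitrary network.
Each pair $e$ of vertices has its own birth and death probabilities $p_e,q_e$,
subject to a common sum $p_e+q_e=\kappa\le 1$.
Draw one stationary snapshot, freeze it, and run the Metropolis walk on it for a geometric time of mean $1/\kappa$.
Let $\lambda$ be the second eigenvalue of the expected $n\times n$ transition matrix,
and let $\tau=1/(\kappa(1-\lambda))$.

We prove that fair random matching algorithms whose choices depend only on the current graph
reduce discrepancy $\Delta$ to at most $2$ in $O(\tau\log(\Delta n))$ steps with high probability, from any initial graph.
We also prove a converse on every network, for standard degree-based algorithms and a stationary initial graph.
Let $\tau^+$ be the value of $\tau$ after all ratios $p_e/q_e$ are increased by an arbitrarily small constant factor.
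If some vertex of the perturbed snapshot is isolated with constant probability,
then success probability $1-1/n$ for $\Delta=n^2$ requires $\Omega(\tau^+\log n)$ steps.
Without this sparsity assumption, $\tau$ and the relaxation time of a snapshot together give bounds that agree
up to the same perturbation, one logarithmic factor, and a polynomial change in $\Delta$ and in the failure probability.
Thus the effect of temporal dependence can be read off from static percolation.
For example, when all expected degrees are at most a constant less than one,
$1/\tau$ has the order of the spectral gap of the network weighted by the birth probabilities.
\end{abstract}

\section{Introduction}
Links in a real network fail and recover, and a link that is present now is likely to be present a moment later.
The standard model of this behavior is the \emph{edge-Markovian evolving graph} of Clementi et al.~\cite{CMMPS10}.
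At each step an absent edge is born with probability $p$ and a present edge dies with probability $q$.
If $p+q=1$, the graphs at different times are independent.
If $p+q$ is small, the network remembers its shape for about $1/(p+q)$ steps,
and the state of an algorithm becomes correlated with the graph on which it runs.

We study the \emph{load-balancing problem} in this model.
Each of $n$ vertices holds indivisible tokens.
A \emph{random matching algorithm}~\cite{GM96} repeatedly picks a matching of the current graph.
Matched vertices split their tokens equally, and a fair coin assigns the odd token.
On a static graph, the \emph{discrepancy} (maximum load minus minimum load) falls from $\Delta$ to a constant
within $O(\log(\Delta n))$ relaxation times of a random walk~\cite{SS12,BEF25}.
For divisible loads and independent graphs, the expected averaging matrix plays the same role~\cite{BGPS06}.

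Shiraga and Kijima~\cite{SK22} gave the first analysis on edge-Markovian graphs.
When \emph{every} pair of vertices may become an edge and $\max\{p,1-q\}=\Omega(1/n)$,
they obtain discrepancy $2$ in $O(r\log(\Delta n))$ steps, where $r=\max\{p/(1-q),(1-q)/p\}$.
They single out temporal dependence as the obstacle to using methods for static or independent random graphs,
and they ask for better bounds and more general models.

This raises the question of what replaces the spectral gap when edges evolve on an arbitrary network.
The gap of a snapshot does not suffice, since sparse snapshots are disconnected.
Nor does the gap of the expected averaging matrix, since it ignores memory.
We answer the question with a matrix that interpolates between the two.

\subsection{Results}
Give each pair $e$ a birth probability $p_e$ and a death probability $q_e$, and assume throughout that
\[
 p_e+q_e=\kappa\in(0,1]\qquad\text{for all }e .
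\]
This includes the model with parameters $p+q\le1$ on any host graph $H$: put $p_e=0$ outside $H$.
It also allows permanent edges and arbitrarily unequal densities.
A \emph{snapshot} is a random graph $G$ that contains each pair independently with probability $\pi_e=p_e/\kappa$.
Define its Metropolis Laplacian $L_G$ and a matrix $R$ by
\begin{equation}\label{eq:defR}
 x^\top L_Gx=\sum_{\{u,v\}\in G}\frac{(x_u-x_v)^2}{\max\{\deg_G(u),\deg_G(v)\}},
 \qquad R_G=\kappa(\kappa I+L_G)^{-1},\qquad R=\E[R_G].
\end{equation}
Here $R_G$ is the transition matrix of the Metropolis walk $I-L_G$ on the frozen graph $G$,
run for a geometric number of steps with mean $1/\kappa$.
Let $\lambda$ be the second largest eigenvalue of $R$, and put
\[
 \tau=\frac{1}{\kappa(1-\lambda)} .
\]
As in~\cite{SK22}, the \emph{balancing time} $\Tbal$ is the first time at which every load is within one of the rounded average.

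\begin{theorem}\label{thm:upper}
Consider a random matching algorithm whose choice depends only on the current graph,
and which selects each present edge $\{u,v\}$ with probability $\Omega(1/\max\{\deg(u),\deg(v)\})$.
For any initial graph and any initial configuration, $\Tbal=O(\tau\log(\Delta n))$ w.h.p.
\end{theorem}

Our second result is a converse that needs no structural assumption on the network beyond one sparse vertex.
Fix $\eps\in(0,1/2]$.
Multiply every ratio $p_e/q_e$ by $e^\eps$ while keeping $\kappa$ fixed,
and write $\lambda^+,\tau^+$ for the resulting parameters.
For a stationary initial graph, let $T^*$ be the least $t$ such that $\Pr[\Tbal>t]\le1/n$
for every initial configuration of discrepancy $n^2$.

\begin{theorem}\label{thm:lower}
Suppose in addition that each present edge is selected with probability at most $1/\max\{\deg(u),\deg(v)\}$,
as in the LR algorithm of~\cite{GM96}.
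If $\lambda^+\ge\eps$, then
\[
 \Omega(\tau^+\log n)\le T^*\le O(\tau\log n),
\]
where the lower constant depends only on $\eps$.
The hypothesis $\lambda^+\ge\eps$ holds if some vertex of the perturbed snapshot is isolated with probability at least $\eps$.
\end{theorem}

On a host $H$, the hypothesis holds for all small $\eps$ as soon as one vertex satisfies $\deg_H(v)\,p/q=O(1)$.
The two bounds have the same order unless a slight change of density changes the order of $\tau$,
as can happen at a percolation threshold.
The lower bound is false with $\tau$ in place of $\tau^+$ (Section~\ref{sec:example}).

Dense graphs may balance before they change appreciably.
Theorem~\ref{thm:main} covers them by bringing in the relaxation time of a snapshot.
In that generality our bounds can differ by a further factor $\log n$, but only when $\tau^+\le2/\kappa$.

Since $\tau$ is defined by a static random graph, it can be estimated by static methods.
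Section~\ref{sec:impl} gives the following examples, for the algorithms of Theorem~\ref{thm:lower}.
\begin{itemize}
\item On a $D$-regular host whose simple random walk has spectral gap $g$,
\begin{equation}\label{eq:regular}
 \tau\le\frac1{p+q}+\frac1g\Bigl(2+\frac3{Dp}\Bigr).
\end{equation}
For the complete host this is $O(r)$ under the hypothesis of~\cite{SK22}.
\item If all expected degrees are at most a constant $d<1$, then $T^*=\Theta(\log n/g_p)$,
where $g_p$ is the spectral gap of the Laplacian with weights $p_e$.
\item On the hypercube with expected degree $1-\eta$, for a small constant $\eta>0$, we have $T^*=\Theta(\kappa^{-1}\log^2n)$.
With expected degree $1+\eta$ it drops to $\Theta(\kappa^{-1}\log n)$, provided $1/\kappa$ exceeds a suitable power of $\log n$.
\end{itemize}

Both theorems come from an energy on load vectors that are allowed to depend on the current graph.
The main difficulty is the lower bound.
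A vector that balances slowly on one snapshot may be destroyed by a few edge changes.
We show that its sensitivity to edge changes is bounded by the derivative of a static quantity with respect to the density.
That derivative cannot be large at every nearby density.

\subsection{Related works}
For static graphs, the analysis of rounding errors was developed in~\cite{RSW98,FS09,SS12}.
Berenbrink et al.~\cite{BEF25} obtain discrepancy $3$ in the spectral time on arbitrary graphs.
Their general theorem assumes both global and local mixing bounds for the sequence of matchings.
We need a version that uses only global mixing and reaches the target of~\cite{BFKK19,SK22},
so we prove one in Section~\ref{sec:round}.
It uses the height-sensitive token process of~\cite{BEF25} and the telescoping variance bound of~\cite{SS12}.
Adversarial dynamic networks are treated in~\cite{GMPS21}.
The result of~\cite{SK22} permits $p+q>1$ and matchings that depend on the history.
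We cover neither.

The closest work on general hosts concerns a single walker on dynamical percolation,
introduced by Peres, Stauffer and Steif~\cite{PStS15}.
Tori are studied further in~\cite{PSS18,PSS20}, and edge-Markovian graphs on the complete host in~\cite{CSZ20}.
Hermon and Sousi~\cite{HS20} consider a walker that tries a uniformly random host edge.
In our notation, they bound its relaxation time by $O(1/p)$ times that of the host,
and they show that this is tight for subcritical transitive hosts of moderate growth.
Their upper bound does not distinguish subcritical from supercritical densities.
We know of no earlier two-sided bound for arbitrary hosts and densities.

Replacing the dynamics by a static resolvent at frequency $\kappa$ is an idea from physics.
Druger, Ratner and Nitzan~\cite{DRN85} derived such a rule for a medium that is renewed all at once.
Harrison and Zwanzig~\cite{HZ85} obtained it for independently evolving bonds within an effective-medium approximation.
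Our theorems can be viewed as a rigorous form of this rule for load balancing on finite networks.
We also borrow two standard techniques:
second-moment operators for randomly switched linear systems~\cite{BGPS06,CFM05},
and the use of the Margulis--Russo formula to locate a density with small total influence~\cite{Fri99,OD14}.

\section{Preliminaries}
\subsection{Edge-Markovian graphs and their snapshots}
Let $|V|=n$. We identify a graph with its edge set.
The sequence $G_0,G_1,\ldots$ can be generated as follows.
At each step every pair $e$ is independently \emph{refreshed} with probability $\kappa$,
and a refreshed pair is present with probability $\pi_e$.
The sequence is \emph{stationary} if $G_0$ is a snapshot.
We assume that the pairs with $\pi_e>0$ form a connected graph, so that $0<\lambda<1$ and $1/\kappa<\tau<\infty$.

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm,
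and $\preceq$ for the positive semidefinite order.
Logarithms are natural unless a base is shown.
Let $J=\one\one^\top/n$, and let $\one_v$ be the indicator vector of $v$.
For a pair $e=\{u,v\}$ with a fixed orientation, let $\nabla_ex=x_u-x_v$.
The second smallest eigenvalue of a Laplacian $L$ is $\gap(L)$.
For a parameter $a\ge1$, define
\[
 \sigma=\min\bigl\{s\in(0,\infty]:\ \Pr[1/\gap(L_G)>s]\le n^{-a}\bigr\}.
\]
Then $\sigma\ge1/2$ and $\Pr[\gap(L_G)\le1/\sigma]\ge n^{-a}$.

For $h\ge0$, let $G^h$ be a snapshot with densities
\[
 \pi_e(h)=\frac{\pi_ee^h}{1-\pi_e+\pi_ee^h}.
\]
The parameters $\lambda^+,\tau^+,\sigma^+$ are those of $G^\eps$.
If $v$ is isolated in $G$, then $R_G$ fixes $\one_v-\one/n$.
Since $R_G\succeq0$ always holds,
\begin{equation}\label{eq:isolated}
 \lambda\ge\Pr[v\text{ is isolated in }G],
\end{equation}
and likewise for $\lambda^+$.

We will often use a variational form of $\tau$.
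For a unit vector $x\perp\one$ and a Laplacian $L$, set
\[
 \psi_x(L)=\min_y\bigl\{y^\top Ly+\kappa|y-x|^2\bigr\}.
\]
The minimizer is $y(L)=\kappa(\kappa I+L)^{-1}x$, and the minimum is $\kappa(1-x^\top y(L))$. Hence
\begin{equation}\label{eq:var}
 \frac1\tau=\min_{x\perp\one,\ |x|=1}\E[\psi_x(L_G)].
\end{equation}

\subsection{Random matching algorithms}
\subsubsection{Algorithm description}
Let $\Gamma_t\in\mathbb N^V$ be the configuration at time $t$.
The initial configuration is deterministic, with average $\mu$ and discrepancy $\Delta\ge1$.
At step $t$ the algorithm draws a matching $M_t\subseteq G_t$, using fresh randomness and a fixed rule that depends only on $G_t$.
The endpoints of each edge of $M_t$ receive the floor and the ceiling of their average load, in uniformly random order.
With $m=\lceil\mu-1/2\rceil$,
\[
 \Tbal=\min\{t:\ \Gamma_t(v)\in\{m-1,m,m+1\}\text{ for all }v\}.
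\]
Once this condition holds, it holds forever.

Let $W_t$ be the matrix that averages exactly over the edges of $M_t$.
It is an orthogonal projection, and
\begin{equation}\label{eq:drop}
 |x|^2-|W_tx|^2=x^\top(I-W_t)x=\frac12\sum_{e\in M_t}(\nabla_ex)^2 .
\end{equation}
Write $W_{[s,t)}=W_{t-1}\cdots W_s$ and $\bW_G=\E[W_t\mid G_t=G]$.

\subsubsection{Fairness conditions and main theorem}
Following~\cite{SK22}, call the algorithm \emph{$F$-fair}, where $0<F\le1$,
if the first inequality below holds for every graph $G$ and every $\{u,v\}\in G$.
Call it \emph{capped} if the second one holds:
\[
 \frac{F}{\max\{\deg_G(u),\deg_G(v)\}}\le\Pr[\{u,v\}\in M_t\mid G_t=G]\le\frac1{\max\{\deg_G(u),\deg_G(v)\}}.
\]
By \eqref{eq:drop}, the two conditions respectively imply
\begin{equation}\label{eq:fair}
 I-\bW_G\succeq\tfrac F2L_G,\qquad I-\bW_G\preceq\tfrac12L_G .
\end{equation}
The LR algorithm and the localized distributed synchronous algorithm are capped, and they are fair with constant $F$.
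Simple load balancing is $1/n$-fair. See~\cite[Section~5]{SK22} for these algorithms.

\begin{theorem}\label{thm:main}
Fix $a\ge1$ and $\eps\in(0,1/2]$.
There are positive constants $C,c,n_0$, depending only on $a$ and $\eps$,
such that the following holds for all $n\ge n_0$, all $\kappa\in(0,1]$ and all densities $(\pi_e)$.

Suppose that the algorithm is $F$-fair. For every initial configuration:
\begin{enumerate}[label=(\roman*)]
\item For every initial graph, $\Pr[\Tbal>C\tau\log(\Delta n)/F]\le n^{-a}$.
\item For a stationary sequence, $\Pr[\Tbal>C\sigma\log(\Delta n)/F]\le3n^{-a}$.
\end{enumerate}

Suppose that the algorithm is capped and the sequence is stationary.
\begin{enumerate}[label=(\roman*),start=3]
\item If $\lambda^+\ge\eps$, then for every integer $\Delta\ge n^2$ some configuration of discrepancy $\Delta$ satisfies
\[
 \Pr[\Tbal>c\,\tau^+\log n]\ge n^{-\eps}.
\]
\item For every integer $\Delta\ge n^{a+4}$ some configuration of discrepancy $\Delta$ satisfies
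\[
 \Pr\bigl[\Tbal>c\min\{1/\kappa,\ \sigma^+\log n\}\bigr]\ge n^{-a-3}.
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} follow from (i), (iii) and \eqref{eq:isolated}.
To compare all four parts, take constant $F$ and $\Delta=\lceil n^{a+4}\rceil$.
The upper bound is $O(\min\{\tau,\sigma\}\log n)$.
The lower bound is $\Omega(\min\{\tau^+,\sigma^+\}\log n)$ if $\lambda^+\ge\eps$ or $\sigma^+\log n\le1/\kappa$.
In the remaining case $\tau^+\le2/\kappa$, and (iv) gives $\Omega(\tau^+)$, which loses at most one logarithm.
In this comparison the failure probabilities of the upper and lower bounds differ by a polynomial factor.

\section{A Lemma for Theorem~\ref{thm:main}}\label{sec:round}
This section reduces the balancing of tokens to a statement about the matrices $W_t$.
The matchings are independent of the rounding coins, so we treat them here as fixed.
Call a time interval $Q$ \emph{smoothing} if $\|W_Q-J\|_\op\le n^{-2}$.
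An interval that contains a smoothing interval is itself smoothing.

The configuration evolves by
\begin{equation}\label{eq:noise}
 \Gamma_{t+1}=W_t\Gamma_t+\sum_{e=\{u,v\}\in M_t}\tfrac12\,o_{t,e}\,\zeta_{t,e}\,(\one_u-\one_v),
\end{equation}
where $o_{t,e}\in\{0,1\}$ is the parity of $\Gamma_t(u)+\Gamma_t(v)$ and $\zeta_{t,e}$ is a fair sign.
Fix $v$ and $t$, and let $b_t=\one_v$ and $b_j=W_jb_{j+1}$.
The difference $\Gamma_t(v)-(W_{[0,t)}\Gamma_0)(v)$ is the sum of the martingale differences $\frac12o_{j,e}\zeta_{j,e}\nabla_eb_{j+1}$.
By \eqref{eq:drop}, $\sum_{j,e}\frac14(\nabla_eb_{j+1})^2\le\frac12$.
Azuma's inequality then gives, as in~\cite{SS12},
\begin{equation}\label{eq:azuma}
 \Pr\bigl[\,|\Gamma_t(v)-(W_{[0,t)}\Gamma_0)(v)|\ge z\,\bigr]\le2e^{-z^2}.
\end{equation}

\begin{lemma}\label{lem:round}
For each $a\ge1$ there is $k_0$ such that the following holds for all sufficiently large $n$.
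If $[0,T)$ contains at least $k_0+\log_n\Delta$ disjoint smoothing intervals, then $\Pr[\Tbal>T]\le n^{-a-1}$.
\end{lemma}

\begin{proof}
Let $k=64\lceil a+4\rceil$ and $k_0=2k+2$.
Choose $S$ so that $[S,T)$ is partitioned into smoothing intervals $Q_1,\ldots,Q_{2k}$,
while $[0,S)$ contains at least $2+\log_n\Delta$ disjoint ones.
Then $\|W_{[0,S)}-J\|_\op\le(\Delta n^2)^{-2}$, and so
\begin{equation}\label{eq:flat}
 |(W_{[0,S)}\Gamma_0)(v)-\mu|\le1/4\qquad\text{for all }v .
\end{equation}
We bound the probability that $\max_v\Gamma_T(v)\ge m+2$, using only that $m$ is an integer with $|m-\mu|\le1/2$.
The minimum is handled by applying the same argument to $K\one-\Gamma_t$ for a large integer $K$.

\medskip\noindent\emph{Step 1: following one token.}
Stack the tokens at each vertex.
When two vertices are matched, sort their tokens by height and give the $i$th lowest the new height $\lceil i/2\rceil$.
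Place two tokens of equal height on the two endpoints in random order.
A lone top token follows the rounding coin.
Heights never increase.
Moreover, a token on a matched edge goes to each endpoint with probability $1/2$,
conditionally on the past and on the choices at all other edges.

Fix a vertex and a height, and let $\xi_S,\ldots,\xi_T$ be the trajectory of the token found there at time $S$.
If there is no such token, let $\xi$ be an independent walk from that vertex with transition matrices $W_t$.
The conditional probability of any continuation of the trajectory depends only on that continuation.
Therefore, after conditioning on all of $\xi$, the following signs are still independent and fair given the past:
all $\zeta_{t,e}$ with $t<S$, and all $\zeta_{t,e}$ with $t\ge S$ and $\xi_t\notin e$.
Call these pairs $(t,e)$ \emph{free}. From now on we fix $\xi$.

Define $\phi_T=\one_{\xi_T}$ and $\phi_t=W_t\phi_{t+1}$, with one exception.
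If $t\ge S$ and $\xi_t$ lies on an edge $\{\xi_{t+1},v_t\}$ of $M_t$, set $\phi_t=1$ at both endpoints, and put $r_t=\phi_{t+1}(v_t)$.
Put $r_t=1$ at all other times.
Then $0\le\phi_t\le1$, and $\phi_t(\xi_t)=1$ for $t\ge S$. Let
\[
 A=\sum_v\phi_S(v)=1+\sum_t(1-r_t).
\]

\noindent\emph{Step 2: the token stays high with probability at most $e^{-A/32}$.}
Let $Y_t=\Gamma_t-(m+1)\one$.
Suppose that the token exists and has height at least $m+2$ at time $T$.
Then $Y_t(\xi_t)\ge1$ for $S\le t\le T$.
Matched vertices end with loads that differ by at most one, so $Y_{t+1}(v_t)\ge0$.
Thus the token's edge contributes no more to $\phi_{t+1}^\top Y_{t+1}$ than to $\phi_t^\top Y_t$.
Using \eqref{eq:noise} on the other edges, we get
\[
 1\le\phi_T^\top Y_T\le\phi_0^\top Y_0+N,\qquad
 N=\sum_{(t,e)\text{ free}}\tfrac12\,o_{t,e}\,\zeta_{t,e}\,\nabla_e\phi_{t+1}.
\]
By \eqref{eq:flat}, $\phi_0^\top Y_0=\phi_S^\top W_{[0,S)}Y_0\le-A/4$. Hence $N\ge A/4$.
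On the other hand, telescoping $|\phi_t|^2$ gives
\[
 \sum_{(t,e)\text{ free}}\tfrac12(\nabla_e\phi_{t+1})^2=|\phi_T|^2-|\phi_0|^2+\sum_t(1-r_t^2)\le2A .
\]
Azuma's inequality yields $\Pr[N\ge A/4\mid\xi]\le e^{-A/32}$.

\medskip\noindent\emph{Step 3: every trajectory has $A\ge\frac k2\log_2n$.}
Say that a second walk $\xi'$ with transition matrices $W_t$ \emph{touches} $\xi$ at step $t$
if $\xi'_t=\xi_t$ or $\{\xi'_t,\xi_t\}\in M_t$.
For $S\le t<T$, the value $\phi_t(v)$ is the probability that a walk at $v$ at time $t$ touches $\xi$ during $[t,T)$.
Start $\xi'$ from the uniform distribution, which it then keeps.
It touches $\xi$ during $[S,T)$ with probability $A/n$.

Let $Q=[s,t)\subseteq[S,T)$ be smoothing.
Define $\phi^Q_j$ by the same recursion with terminal time $t$, and let $A_j=\sum_v\phi^Q_j(v)$.
Let $b_t=\one_{\xi_t}$ and $b_j=W_jb_{j+1}$.
We claim that $b_j\ge2^{1-A_j}\phi^Q_j$ entrywise.
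This holds for $j=t$, and it is preserved at vertices off the token's edge.
On that edge, let $1$ and $r$ be the entries of $\phi^Q_{j+1}$.
Since $1+r\ge2^r$ on $[0,1]$, both entries of $b_j$ are at least
\[
 2^{1-A_{j+1}}\,\frac{1+r}2\ge2^{1-A_{j+1}-(1-r)}=2^{1-A_j}.
\]
This proves the claim.
All entries of $W_Q$ are at most $2/n$, so $2^{1-A_s}\le b_s(\xi_s)\le2/n$, that is, $A_s\ge\log_2n$.

Let $E_i$ be the event that $\xi'$ touches $\xi$ during $Q_{2i}$.
We have shown that $\alpha:=\sum_{i=1}^k\Pr[E_i]\ge k\log_2n/n$.
Any two of these intervals are separated by a smoothing interval, so $\Pr[E_i\cap E_j]\le2\Pr[E_i]\Pr[E_j]$ for $i\ne j$.
By the second moment inequality, $A/n\ge\Pr[\bigcup_iE_i]\ge\alpha/(1+2\alpha)$.
This proves Step 3 once $n\ge2k\log_2n$.

\medskip
Finally, by \eqref{eq:azuma} and \eqref{eq:flat}, all loads at time $S$ are below $m+n$, except with probability $2ne^{-(n-1)^2}$.
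There are at most $n^2$ choices of a vertex and a height in $[m+2,m+n)$. Hence
\[
 \Pr[\max_v\Gamma_T(v)\ge m+2]\le2ne^{-(n-1)^2}+n^{2-k/64}\le\tfrac12n^{-a-1}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Preliminary for an energy-based analysis}
We work with a stationary chain $(\omega_t)_{t\in\mathbb Z}$.
For the upper bounds, $\omega_t=G_t$.
For the lower bounds, $\omega_t=(G_t,G^h_t)$ for some $h\in[0,\eps]$, coupled as follows.
A refreshed pair $e$ draws a uniform number in $[0,1]$.
It belongs to $G_t$ if this number is at most $\pi_e$, and to $G^h_t$ if it is at most $\pi_e(h)$.
The algorithm always runs on $G_t$.

In both cases the transition operator $\cK f(\omega)=\E[f(\omega_1)\mid\omega_0=\omega]$ is a tensor product
of operators $(1-\kappa)I+\kappa\E_e$, where $\E_e$ averages over the state of $e$.
So $\cK$ is self-adjoint in the stationary $L^2$ space, and $0\preceq\cK\preceq I$.

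A \emph{field} is a function $f$ from states to real matrices with $n$ rows, all of whose columns are orthogonal to $\one$.
Vectors are the case of one column.
Let $\langle f,g\rangle=\E\tr(f^\top g)$ and $\|f\|^2=\langle f,f\rangle$.
The operators $L$ and $\bW$ multiply $f(\omega)$ on the left by $L_G$ and $\bW_G$.
The \emph{energy} of a field is
\[
 \cE(f)=\langle f,(I-\cK)f\rangle+\langle f,Lf\rangle .
\]
The first term measures how fast $f$ changes with the graph.
The second measures how fast averaging reduces it.

\subsection{Proof strategy}
Section~\ref{sec:up} shows that every field satisfies $\cE(f)\ge\|f\|^2/\tau$, and that this makes long intervals smoothing.
Section~\ref{sec:low} shows that one bounded field of low energy forces a long balancing time.
Section~\ref{sec:fields} constructs such fields from the slightly denser graph $G^h$, for a suitable choice of $h$.
Section~\ref{sec:final} assembles the four statements.

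\subsection{Contraction}\label{sec:up}
\begin{lemma}\label{lem:poincare}
For the chain $\omega_t=G_t$, every field satisfies $\cE(f)\ge\|f\|^2/\tau$.
\end{lemma}
\begin{proof}
It suffices to treat one column.
Let $x=\E f$ and $B=\E[f^\top R_G^{-1}f]\ge\|f\|^2$.
Note that $x\perp\one$. By Cauchy--Schwarz,
\[
 |x|^2=\E[x^\top f]\le\sqrt{x^\top Rx\cdot B}\le|x|\sqrt{\lambda B},
\]
so $|x|^2\le\lambda B$. By Lemma~\ref{lem:product},
\[
 \cE(f)\ge\kappa(\|f\|^2-|x|^2)+\langle f,Lf\rangle=\kappa(B-|x|^2)\ge\kappa(1-\lambda)B\ge\|f\|^2/\tau.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:contract}
For an $F$-fair algorithm, a stationary sequence and $t\ge1$,
\[
 \E|W_{[0,t)}-J|^2\le n\Bigl(1+\frac F{2\tau}\Bigr)^{-(t-1)} .
\]
\end{lemma}
\begin{proof}
On fields with $n$ columns define $\cA X(G)=\E[W_0X(G)W_0\mid G_0=G]$.
This is an average of orthogonal projections, so $0\preceq\cA\preceq I$.
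Let $\Pi$ be the constant field $I-J$. By the Markov property,
\[
 \E|W_{[0,t)}-J|^2=\E\tr(W_0\cdots W_{t-1}\Pi W_{t-1}\cdots W_0)
 =\langle\Pi,(\cA\cK)^{t-1}\cA\Pi\rangle\le n\rho^{t-1},
\]
where $\rho$ is the largest eigenvalue of the positive semidefinite operator $\cA^{1/2}\cK\cA^{1/2}$.

Let $X$ be a unit eigenvector for $\rho$, and let $Y=\cA^{1/2}X$.
Then $\|Y\|^2\ge\langle Y,\cK Y\rangle=\rho$.
Since $|W_0YW_0|\le|W_0Y|$, inequality \eqref{eq:fair} gives
\[
 \langle X,(I-\cA)X\rangle\ge\langle Y,(I-\cA)Y\rangle\ge\langle Y,(I-\bW)Y\rangle\ge\tfrac F2\langle Y,LY\rangle .
\]
By Lemma~\ref{lem:poincare},
\[
 1-\rho=\langle X,(I-\cA)X\rangle+\langle Y,(I-\cK)Y\rangle\ge\tfrac F2\cE(Y)\ge\frac{F\rho}{2\tau}.
\]
Thus $\rho\le(1+F/(2\tau))^{-1}$.
\end{proof}

\subsection{A field of low energy delays balancing}\label{sec:low}
\begin{lemma}\label{lem:slow}
Let the algorithm be capped, the sequence stationary, and $n\ge3$.
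Suppose that a field satisfies $|f(\omega)|\le1$ for all $\omega$, $\|f\|^2\ge\alpha$ and $\cE(f)\le\beta\|f\|^2$, where $\alpha,\beta>0$.
Let $0<\eta\le1$ and $\delta=\alpha n^{-\eta}$.
For every integer $\Delta\ge\max\{n^2,16n/\delta\}$, some configuration of discrepancy $\Delta$ satisfies
\[
 \Pr\Bigl[\Tbal>\frac{\eta\log n}{8\beta}\Bigr]\ge\frac\delta8 .
\]
\end{lemma}
\begin{proof}
If all $\Delta$ tokens start at one vertex, the number of nonempty vertices at most doubles in a step.
Hence $\Tbal\ge\log_2n>\log n$, which settles the case $\eta\le8\beta$.
So assume $\beta<\eta/8$, and let $t=\lfloor\eta\log n/(8\beta)\rfloor\ge1$.

We have $\|\cK f\|^2\ge\|f\|^2-2\langle f,(I-\cK)f\rangle$. Also, by \eqref{eq:fair},
\[
 \langle\cK f,(I-\bW)\cK f\rangle\le2\langle f,(I-\bW)f\rangle+2\|f-\cK f\|^2
 \le\langle f,Lf\rangle+2\langle f,(I-\cK)f\rangle .
\]
Therefore $\langle\cK f,\bW\cK f\rangle\ge(1-4\beta)\|f\|^2$.
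Put $g=\cK^{1/2}f$ and $\mathcal B=\cK^{1/2}\bW\cK^{1/2}\succeq0$.
Since $Jf=0$ and $|f|\le1$,
\[
 \E\|W_{[0,t)}-J\|_\op\ge\E\tr\bigl(f(\omega_{-1})^\top W_0\cdots W_{t-1}f(\omega_t)\bigr)=\langle g,\mathcal B^tg\rangle .
\]
Jensen's inequality for the spectral measure of $g$, together with $\|g\|\le\|f\|$, gives
\[
 \langle g,\mathcal B^tg\rangle\ge\|f\|^{2-2t}\langle g,\mathcal Bg\rangle^t\ge\|f\|^2(1-4\beta)^t\ge\alpha e^{-8\beta t}\ge\delta .
\]
The operator norm is at most one, so it is at least $\delta/2$ with probability at least $\delta/2$.

Condition on matchings with this property.
Some entry $(u,v)$ of $W_{[0,t)}-J$ has absolute value at least $\delta/(2n)$.
Choose $\Gamma_0$ uniformly from $\{0,\Delta\}^V$.
Given the other coordinates, at least one of the two values of $\Gamma_0(v)$ yields
\[
 |(W_{[0,t)}\Gamma_0)(u)-\mu|\ge\frac{\Delta\delta}{4n}\ge4 .
\]
In that case \eqref{eq:azuma} gives $|\Gamma_t(u)-\mu|\ge2$ with probability at least $1/2$, and this implies $\Tbal>t$.
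Altogether $\Pr[\Tbal>t]\ge\delta/8$ for the random $\Gamma_0$, and hence for some fixed $\Gamma_0$.
That configuration is not constant, so its discrepancy is $\Delta$.
\end{proof}

\subsection{Constructing fields of low energy}\label{sec:fields}
The Laplacian $L_G$ is not monotone in $G$, because a new edge can lower the weights of adjacent edges.
The next lemma provides two substitutes for monotonicity.

\begin{lemma}\label{lem:mono}
\begin{enumerate}[label=(\alph*)]
\item For $0\le h\le1/2$, we have $\E[L_G\mid G^h]\preceq2L_{G^h}$.
\item For every graph $G$ there are Laplacians $D_{G,e}\succeq0$, indexed by $e\in G$, such that
\[
 L_{G-e}\preceq L_G+D_{G,e}\qquad\text{and}\qquad\sum_{e\in G}D_{G,e}\preceq L_G .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $G^h$, the graph $G$ retains each edge independently with probability at least $e^{-h}\ge1/2$.
Consider an edge of $G^h$ with weight $1/k$, so that one of its endpoints has degree $k$.
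Its expected weight in $L_G$ is at most $\E[1/(1+\mathrm{Bin}(k-1,1/2))]\le2/k$.

(b) In $D_{G,e}$, give each edge $e'\in G-e$ the amount by which its weight increases when $e$ is deleted.
The first inequality is then immediate.
Let $e'=\{u,v\}$ with $k=\deg_G(u)\ge\deg_G(v)$.
Its weight can change only if $e$ is one of the other $k-1$ edges at $u$.
Each such deletion adds at most $1/(k-1)-1/k$.
The total is at most $1/k$, which is the weight of $e'$ in $L_G$.
\end{proof}

For a field that depends only on $G^h$, define its \emph{influence} by
\[
 \cI_h(f)=\E\sum_{e\in G^h}(1-\pi_e(h))\,|f(G^h)-f(G^h-e)|^2 .
\]
Lemmas~\ref{lem:product} and~\ref{lem:mono}(a) give
\begin{equation}\label{eq:energy}
 \cE(f)\le\kappa\,\cI_h(f)+2\E\tr(f^\top L_{G^h}f).
\end{equation}

\begin{lemma}[Resolvent field]\label{lem:resolvent}
If $\lambda^+\ge\eps$, then for some $h\in[0,\eps]$ there is a field with $|f|\le1$ everywhere,
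$\|f\|^2\ge\eps^2/16$ and $\cE(f)\le12/(\eps\tau^+)$.
\end{lemma}
\begin{proof}
Let $x$ attain the minimum in \eqref{eq:var} for $G^\eps$.
Write $\psi=\psi_x$ and $\Psi(h)=\E\psi(L_{G^h})$, so that $\Psi(\eps)=1/\tau^+$.
Let $f(G)=y(L_G)=R_Gx$. Then $f\perp\one$, $|f|\le1$ and $f(G)^\top L_Gf(G)\le\psi(L_G)$.

The function minimized in the definition of $\psi(L)$ exceeds its minimum by at least $\kappa|y-y(L)|^2$.
Evaluating it at $y(L')$ shows that
\begin{equation}\label{eq:convex}
 \kappa|y(L')-y(L)|^2\le\psi(L')-\psi(L)\qquad\text{whenever }L\preceq L'.
\end{equation}
Fix a graph $G$ and $e\in G$. The Laplacian $L'=L_G+D_{G,e}$ dominates both $L_G$ and $L_{G-e}$.
Using $f(G)$ as a candidate minimizer gives $\psi(L')\le\psi(L_G)+f(G)^\top D_{G,e}f(G)$.
Two applications of \eqref{eq:convex} now yield
\begin{align*}
 \tfrac\kappa2|f(G)-f(G-e)|^2&\le2\psi(L')-\psi(L_G)-\psi(L_{G-e})\\
 &\le\psi(L_G)-\psi(L_{G-e})+2f(G)^\top D_{G,e}f(G).
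\end{align*}
Apply this to $G^h$, multiply by $1-\pi_e(h)$, sum over $e\in G^h$ and take expectations.
The Margulis--Russo formula \eqref{eq:russo} and Lemma~\ref{lem:mono}(b) give
\begin{equation}\label{eq:key}
 \tfrac\kappa2\,\cI_h(f)\le\Psi'(h)+2\Psi(h).
\end{equation}

In particular, the nonnegative function $U(h)=e^{2(h-\eps)}\Psi(h)$ is nondecreasing, and $U(\eps)=1/\tau^+$.
By the mean value theorem, some $h\in[3\eps/4,\eps]$ satisfies $U'(h)\le4/(\eps\tau^+)$.
For this $h$,
\[
 \Psi'(h)+2\Psi(h)\le\frac{4e^{\eps/2}}{\eps\tau^+},\qquad\Psi(h)\le\frac{e^{\eps/2}}{\tau^+}.
\]
By \eqref{eq:energy} and \eqref{eq:key}, the field $f(G^h)$ has energy at most $e^{\eps/2}(8/\eps+2)/\tau^+\le12/(\eps\tau^+)$.
Finally,
\[
 \|f\|\ge\E[x^\top f]=1-\Psi(h)/\kappa\ge1-e^{\eps/2}(1-\lambda^+)\ge1-e^{-\eps/2}\ge\eps/4.\qedhere
\]
\end{proof}

For dense graphs we replace the resolvent by the heat kernel, and \eqref{eq:convex} by a trace inequality.

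\begin{lemma}[Heat-kernel field]\label{lem:heat}
Let $b=\min\{1/\kappa,\sigma^+\log n\}$.
For some $h\in[0,\eps]$ there is a field with $|f|\le1$ everywhere, $\|f\|^2\ge n^{-a-2}$, and
\[
 \cE(f)\le\frac{2(a+2)\log n}{\eps b}\,\|f\|^2 .
\]
\end{lemma}
\begin{proof}
For $s\ge0$ put
\[
 z(L)=\tr e^{-sL}-1,\qquad X(G)=e^{-sL_G/2}-J,\qquad Z(h,s)=\E z(L_{G^h}).
\]
Then $X(G^h)$ is a field with $|X|^2\le n$ and $\|X\|^2=Z$. Moreover,
\[
 B:=-\partial_sZ=\E\tr(L_{G^h}e^{-sL_{G^h}})=\E\tr(X^\top L_{G^h}X)\ge0 .
\]
If $L\preceq L'$, Lemma~\ref{lem:trace} gives $\tr(e^{-sL/2}e^{-sL'/2})\ge\tr e^{-s(L+L')/2}\ge\tr e^{-sL'}$.
Expanding the square, we obtain
\[
 |e^{-sL/2}-e^{-sL'/2}|^2\le z(L)-z(L').
\]
Take $L'=L_G+D_{G,e}$ as before.
Convexity of $z$ gives $z(L')\ge z(L_G)-s\tr(D_{G,e}e^{-sL_G})$. Hence
\begin{align*}
 \tfrac12|X(G)-X(G-e)|^2&\le z(L_G)+z(L_{G-e})-2z(L')\\
 &\le z(L_{G-e})-z(L_G)+2s\tr(D_{G,e}e^{-sL_G}).
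\end{align*}
Summing as in the proof of \eqref{eq:key}, we get
\[
 0\le\tfrac12\cI_h(X)\le A:=-\partial_hZ+2sB .
\]

Now let $s(h)=b(e^{2h}-1)/2$, so that $s'=2s+b$, and put $\Phi(h)=Z(h,s(h))$.
Then $-\Phi'=A+bB\ge0$. Since $\kappa\le1/b$, inequality \eqref{eq:energy} gives
\[
 \cE(X)\le2\kappa A+2B\le-\frac2b\,\Phi'(h).
\]
We have $\Phi(0)=n-1$ and $s(\eps)\le b$.
By the definition of $\sigma^+$,
\[
 \Phi(\eps)\ge n^{-a}e^{-b/\sigma^+}\ge n^{-a-1}.
\]
So some $h\in[0,\eps]$ satisfies $-\Phi'(h)/\Phi(h)\le(a+2)\log n/\eps$.
At this point $\|X\|^2=\Phi(h)\ge\Phi(\eps)$, and $f=X/\sqrt n$ has the required properties.
\end{proof}

\subsection{Final step of the proof}\label{sec:final}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lceil k_0+\log_n\Delta\rceil$.

(i) Couple the sequence with a stationary one by using the same refreshes.
By time $t_0=\lceil(a+3)\log n/\kappa\rceil$ every pair has been refreshed, except with probability $n^{-a-1}$.
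From then on the graphs agree, and we may use the same matchings.
Consider $2k$ consecutive intervals after $t_0$, each of length $\ell=1+\lceil4(a+6)\tau\log n/F\rceil$.
By Lemma~\ref{lem:contract} and Markov's inequality,
each fails to be smoothing for the stationary sequence with probability at most $n^{-a-1}$.
So at least $k$ of them are smoothing, except with probability $2n^{-a-1}$.
Lemma~\ref{lem:round} gives $\Pr[\Tbal>t_0+2k\ell]\le4n^{-a-1}\le n^{-a}$.
Since $\tau\ge1/\kappa$, we have $t_0+2k\ell=O(\tau\log(\Delta n)/F)$.

(ii) Assume $\sigma<\infty$, and let $\ell=\lceil2(a+6)\sigma\log n/F\rceil$.
Call a step good if $\gap(L_{G_t})\ge1/\sigma$.
By Markov's inequality, at least half of the first $4k\ell$ steps are good, except with probability $2n^{-a}$.
Condition on such a sequence of graphs, and choose $2k$ disjoint intervals with $\ell$ good steps each.
The matchings are now independent.
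At a good step, $\E|W_tx|^2\le(1-F/(2\sigma))|x|^2$ for every $x\perp\one$.
So each interval fails to be smoothing with probability at most $n^5e^{-F\ell/(2\sigma)}\le n^{-a-1}$.
We conclude as in (i).

(iii) By Lemma~\ref{lem:resolvent}, we may apply Lemma~\ref{lem:slow} with
$\eta=\eps/2$, $\alpha=\eps^2/16$ and $\beta=192/(\eps^3\tau^+)$.
For large $n$ we have $\delta/8\ge n^{-\eps}$ and $16n/\delta\le n^2$.

(iv) By Lemma~\ref{lem:heat}, we may apply Lemma~\ref{lem:slow} with
$\eta=\eps/2$, $\alpha=n^{-a-2}$ and $\beta=2(a+2)\log n/(\eps b)$.
For large $n$ we have $\delta/8\ge n^{-a-3}$ and $16n/\delta\le n^{a+4}$.
\end{proof}

\section{Implications of Theorem~\ref{thm:main}}\label{sec:impl}
Statements about $T^*$ in this section refer to capped algorithms with constant $F$.
Let $d_v=\sum_{e\ni v}\pi_e$ be the expected degree of $v$.
For weights $w=(w_e)$, let $L(w)$ be the Laplacian with $x^\top L(w)x=\sum_ew_e(\nabla_ex)^2$.

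\subsection{An explicit bound for every network}
To carry load, an edge must be born and must be selected.
These two delays add like resistances in series.

\begin{proposition}\label{prop:series}
For $e=\{u,v\}$ with $\pi_e>0$, define $w_e$ by
\[
 \frac1{w_e}=\frac2{p_e}+\frac{1+d_u+d_v}{\pi_e},
\]
and put $w_e=0$ otherwise. Then $\tau\le1/\kappa+1/\gap(L(w))$.
\end{proposition}
\begin{proof}
Let $x\perp\one$ be a unit eigenvector of $R$ for $\lambda$, and let $f=R_Gx$, so that $\E f=\lambda x$.
We have $\E\psi_x(L_G)=1/\tau$ and $\E|f-x|^2=\sum_v\Var f_v+(1-\lambda)^2$. Therefore
\begin{equation}\label{eq:split}
 \E[f^\top L_Gf]+\kappa\sum_v\Var f_v=\lambda/\tau .
\end{equation}
Fix $e=\{u,v\}$ with $\pi_e>0$.
Let $X_e$ be the indicator of $e\in G$, and let $a_e$ be the contribution of $e$ to $\E[f^\top L_Gf]$.
Since $\E[X_e\max\{\deg(u),\deg(v)\}]\le\pi_e(1+d_u+d_v)$, Cauchy--Schwarz gives
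\[
 \E[X_e\nabla_ef]^2\le\pi_e(1+d_u+d_v)\,a_e .
\]
Let $\hat f_v(e)=\E[f_v(X_e-\pi_e)]/\sqrt{\pi_e(1-\pi_e)}$, with $\hat f_v(e)=0$ if $\pi_e=1$. Then
\[
 \pi_e\lambda\nabla_ex=\E[X_e\nabla_ef]-\sqrt{\pi_e(1-\pi_e)}\,\bigl(\hat f_u(e)-\hat f_v(e)\bigr).
\]
A second application of Cauchy--Schwarz yields
\[
 \lambda^2w_e(\nabla_ex)^2\le a_e+\kappa\hat f_u(e)^2+\kappa\hat f_v(e)^2 .
\]
Sum over $e$, and use Bessel's inequality $\sum_e\hat f_v(e)^2\le\Var f_v$ together with \eqref{eq:split}.
This gives $\lambda^2\gap(L(w))\le\lambda/\tau$.
The claim follows from the identity $\tau=1/\kappa+\lambda\tau$.
\end{proof}

On a $D$-regular host, $1/(Dw_e)\le2+3/(Dp)$, which proves \eqref{eq:regular}.
For the complete host we get $\tau\le1/(p+q)+2+3/(np)$.
When $p+q\le1$, the parameter of~\cite{SK22} is $r=(1-q)/p\ge1/(p+q)$,
and their hypothesis $1-q=\Omega(1/n)$ gives $1/(np)=O(r)$. So $\tau=O(r)$.

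\subsection{Subcritical snapshots}
\begin{proposition}\label{prop:sub}
Suppose that $d_v\le d$ for all $v$, where $d<1$ is a constant, and let $g_p=\gap(L(p))$. Then
\[
 \frac{(1-d)^3}{2g_p}\le\tau\le\frac7{g_p}\qquad\text{and}\qquad T^*=\Theta\Bigl(\frac{\log n}{g_p}\Bigr).
\]
\end{proposition}
\begin{proof}
Here $w_e\ge p_e/5$, and the vector $\one_v-\one/n$ shows that $g_p\le2\kappa$.
Proposition~\ref{prop:series} gives $\tau\le7/g_p$.

For the other direction, let $y$ be obtained by averaging $x$ over each component of $G$. Then $L_Gy=0$, so
\[
 \psi_x(L_G)\le\kappa|y-x|^2\le\kappa\sum_{\{u,v\}\text{ connected in }G}(x_u-x_v)^2 .
\]
If $u$ and $v$ are joined by a path with $j$ edges, then $(x_u-x_v)^2$ is at most $j$ times the sum of $(\nabla_ex)^2$ along it.
The expected number of paths in $G$ that have $j$ edges and contain $e$ is at most $j\pi_ed^{j-1}$. Thus
\[
 \E\psi_x(L_G)\le\sum_{j\ge1}j^2d^{j-1}\;x^\top L(p)x\le\frac2{(1-d)^3}\,x^\top L(p)x ,
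\]
and \eqref{eq:var} gives the lower bound on $\tau$.

Finally, choose $\eps$ with $e^\eps d\le1-\eps$.
The perturbed model has expected degrees at most $1-\eps$ and birth probabilities at most $e^\eps p_e$.
So $\tau^+=\Omega(1/g_p)$, and $\lambda^+\ge\eps$ by \eqref{eq:isolated}.
Theorem~\ref{thm:lower} applies.
\end{proof}

\subsection{Supercritical snapshots}
\begin{proposition}\label{prop:super}
For each $G$, let $\mathcal C(G)$ be either empty or a component on which $L_G$ has gap at least $1/\rho$.
If $\Pr[u,v\in\mathcal C(G)]\ge\theta$ for all $u\ne v$, then $\tau\le(1/\kappa+\rho)/\theta$.
\end{proposition}
\begin{proof}
We have $\psi_x(L_G)=x^\top\kappa L_G(\kappa I+L_G)^{-1}x$.
On $\mathcal C(G)$, the nonzero eigenvalues of this matrix are at least $(1/\kappa+\rho)^{-1}$. Hence
\[
 \psi_x(L_G)\ge\frac1{(1/\kappa+\rho)\,n}\sum_{\{u,v\}\subseteq\mathcal C(G)}(x_u-x_v)^2 .
\]
Take expectations, and use $\sum_{\{u,v\}\subseteq V}(x_u-x_v)^2=n$ and \eqref{eq:var}.
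\end{proof}

As an example, let the host be the hypercube of dimension $D=\log_2n$, and let $\eta>0$ be a small constant.
At density $(1-\eta)/D$ we have $g_p=2p=\Theta(\kappa/D)$.
Proposition~\ref{prop:sub} gives $T^*=\Theta(\kappa^{-1}\log^2n)$.

At density $(1+\eta)/D$ we use two known facts, each holding with probability $1-o(1)$.
First, one component has at least $\theta_0n$ vertices, for a constant $\theta_0>0$, and all others have $o(n)$ vertices~\cite{AKS82}.
Second, this component has vertex expansion at least $D^{-O(1)}$~\cite{EKK23}.
Let $\mathcal C(G)$ be this component when both facts hold, and empty otherwise.
Cheeger's inequality gives $\rho=D^{O(1)}$.
By symmetry, each vertex lies in a component of size at least $\theta_0n$ with probability at least $\theta_0-o(1)$.
These events are increasing, so Harris's inequality gives $\theta\ge\theta_0^2-o(1)$.
If $1/\kappa\ge\rho$, it follows that $\tau=O(1/\kappa)$.
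Also $\tau^+\ge1/\kappa$, and vertices are isolated with constant probability.
Theorem~\ref{thm:lower} gives $T^*=\Theta(\kappa^{-1}\log n)$.

\subsection{The perturbation cannot be dropped}\label{sec:example}
\begin{proposition}
There are instances with $\lambda=1-o(1)$ and $T^*=O(\tau)$.
\end{proposition}
\begin{proof}
Join two permanent cliques of nearly equal size by a path of $k=\lfloor\frac12\log_2n\rfloor$ edges of density $1/2$.
Let $\kappa=n^{-10}$.
Let $x\perp\one$ be a unit vector that is constant on each clique and zero elsewhere.
If some edge of the path is absent, $x$ is within squared distance $O(k/n)$ of the kernel of $L_G$.
In every case $\psi_x\le\kappa$.
So \eqref{eq:var} gives $1-\lambda=O(2^{-k})$, that is, $\tau=\Omega(2^k/\kappa)$.

Each of the following statements holds with probability $1-O(n^{-2})$.
During $O(2^k/\kappa)$ steps, no two edges of the path are refreshed simultaneously.
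At its refresh times the state of the path therefore performs a lazy random walk on $\{0,1\}^k$,
whose expected hitting times are $O(2^k)$.
The whole path is present after at most $O(2^k\log n)=O(k2^k)$ refreshes, and these take $O(2^k/\kappa)$ steps.
The path then stays present for $n^4$ steps.
A connected graph has $\gap(L_G)\ge n^{-3}$,
so this is enough time to balance, by Theorem~\ref{thm:main}(ii) applied to a static graph.
\end{proof}

\section{Concluding Remark}
We have bounded the balancing time of an edge-Markovian graph over an arbitrary network, from both sides,
by parameters of a single static random graph.
Three questions remain.
The first is to remove the factor $\log n$ that our bounds can lose when $\lambda^+$ is small and $\sigma^+\log n>1/\kappa$.
The second is to find the right static parameter when the sums $p_e+q_e$ range over many scales.
The third is to determine on which networks our upper bound survives
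if the matchings may depend on the loads, as they may in~\cite{SK22}.

\appendix
\section{Tools}
We use Azuma's inequality in the following form.
If $N$ is a sum of martingale differences bounded in absolute value by constants $c_i$,
then $\Pr[N\ge z]\le\exp(-z^2/(2\sum_ic_i^2))$ for $z>0$.

\begin{lemma}[Product measures; see~\cite{OD14}]\label{lem:product}
Let $h\ge0$. A field $f$ that depends only on $G^h$ satisfies
\[
 \kappa\bigl(\|f\|^2-|\E f|^2\bigr)\le\langle f,(I-\cK)f\rangle\le\kappa\,\cI_h(f).
\]
For every real function $\varphi$ on graphs,
\begin{equation}\label{eq:russo}
 \frac{d}{dh}\E\varphi(G^h)=\E\sum_{e\in G^h}(1-\pi_e(h))\bigl(\varphi(G^h)-\varphi(G^h-e)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Expand $f$ in the orthonormal product basis, indexed by sets $S$ of pairs with $0<\pi_e<1$.
The eigenvalue of $\cK$ at $S$ is $(1-\kappa)^{|S|}$, and $\cI_h(f)=\sum_S|S|\,|\hat f(S)|^2$.
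The inequalities follow from $\kappa\le1-(1-\kappa)^{|S|}\le\kappa|S|$ for $S\ne\emptyset$.
For \eqref{eq:russo}, note that the expectation is affine in each density and that $\pi_e'(h)=\pi_e(h)(1-\pi_e(h))$.
\end{proof}

\begin{lemma}[Trace inequalities; see~\cite{Bha97}]\label{lem:trace}
On real symmetric matrices, the map $A\mapsto\tr e^A$ is convex and is nondecreasing in the order $\preceq$.
Moreover, $\tr e^{A+B}\le\tr(e^Ae^B)$ (the Golden--Thompson inequality).
\end{lemma}

\end{document}
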